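# Central Limit Theory for Linear Spectral Statistics of Normalized Separable Sample Covariance Matrix: An Effective Rank Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the linear spectral statistics of a normalized separable sample covariance matrix are asymptotically normal. Let $X$ be $p\times n$ with i.i.d. standardized real entries whose fourth moment lies in $(1,\infty)$. Center $A^{1/2}XBX^\top A^{1/2}$ and divide it by $\|A\|_F\|B\|_F$. We prove that the statistics of all smooth compactly supported functions are asymptotically normal if and only if $\operatorname{tr}A/\|A\|\to\infty$. Nothing is assumed about $n$, the nonzero symmetric matrix $B$, or the eigenvectors of $A$. The mean and covariance are explicit. The same method treats other normalizations and allows spikes of arbitrary size in both factors. In particular, when $p/n\to0$, it removes the requirement of Yu, Xie & Zhou (2021) that $A$ be diagonal or that the fourth moment equal three. As an application we find the local power of a test for identity covariance.

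**Keywords:** random matrix theory, separable covariance, effective rank, characteristic polynomial, spiked model.

## 1 Introduction

Random matrix theory supplies the null distributions of many procedures in high-dimensional statistics. For a symmetric $p\times p$ matrix $H$ with eigenvalues $\lambda_j$, the empirical spectral distribution is $F^H=p^{-1}\sum_j\delta_{\lambda_j}$, and a linear spectral statistic (LSS) is a sum
$$\operatorname{tr}f(H)=p\int f\,dF^H .$$

For sample covariance matrices with independent observations, the basic central limit theorem (CLT) is due to Bai & Silverstein (2004). Najim & Yao (2016) allowed general fourth moments and non-analytic functions. Liu et al. (2022) and Yin (2024) studied unbounded population spectra.

Dependence across both variables and observations leads to the separable matrix
$$S_n=n^{-1}A^{1/2}XBX^\top A^{1/2}.$$
Zhang (2006) found its limiting spectrum. Bai et al. (2019) and Li et al. (2021) proved CLTs under moment matching or diagonality assumptions, which Ren et al. (2026) and Li et al. (2026) recently removed. The last two papers assume $p/n\to c\in(0,\infty)$, bounded $\|A\|$ and $\|B\|$, and analytic test functions.

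When $p/n\to0$, one studies instead
$$\bar S_p=(np)^{-1/2}\big(A^{1/2}XBX^\top A^{1/2}-(\operatorname{tr}B)A\big).$$
Its limiting spectrum was obtained by Bai & Yin (1988) for identity factors and by Wang & Paul (2014) in general. Up to transposition, the CLT is due to Chen & Pan (2015) for identity factors, and to Qiu et al. (2023) and Ding & Wang (2023) for $A=I$. The closest work to ours is Yu, Xie & Zhou (2021, Theorem 2.7); see also their 2023 paper. That theorem allows two bounded factors, for analytic functions and entries with $4+\delta$ moments, provided that $A$ is diagonal or $\mathbb Ex_{11}^4=3$. The authors leave open the removal of this proviso and the treatment of spikes.

We make three contributions. First, we give a necessary and sufficient condition for asymptotic normality, which involves only the effective rank $r(A)=\operatorname{tr}A/\|A\|$. Second, we prove the CLT under weak convergence of the population spectra, with no bound on either norm. These results address both open questions, using four moments and test functions with a Hölder derivative. Third, we bound the second moment of the normalized characteristic polynomial uniformly in both dimensions. This bound drives the proofs.

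The strategy of combining a second moment bound for a characteristic polynomial with a CLT for cycles comes from Bordenave et al. (2022), who treated non-Hermitian matrices. Log-normal limits were derived from orthogonal expansions by Janson (1994). The way cumulants enter Lemma C.3 parallels exact formulas for random determinants (Nyquist et al. 1954; Beck 2022) and characteristic polynomials (Kösters 2009). Our mean and covariance kernels have the same form as those of Ren et al. (2026) and Li et al. (2026); what is new is their range of validity.

Section 2 states the results, Section 3 gives applications, and Section 4 discusses limitations. The proofs are in the supplementary material that follows.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Further, $\mathbb C^\pm$ are the open half-planes, $\mathrm i=\sqrt{-1}$, and $\Im M=(M-M^*)/(2\mathrm i)$. The $k$-th elementary symmetric function of the eigenvalues of $M$ is $e_k(M)$. Limits are taken as $p\to\infty$.

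## 2 Main results

### 2.1 Model setup

**Condition 2.1.**

1. $X=(x_{ij})$ is $p\times n$. Its entries are i.i.d. with a fixed real law satisfying $\mathbb Ex_{11}=0$, $\mathbb Ex_{11}^2=1$ and $\nu_4=\mathbb Ex_{11}^4<\infty$.
2. $n=n(p)\ge1$ is arbitrary.
3. $A\ne0$ is a nonnegative definite $p\times p$ matrix and $B\neq0$ is a symmetric $n\times n$ matrix. Both are real and deterministic.

Let $\kappa_j$ denote the cumulants of $x_{11}$, so that $\kappa_4=\nu_4-3$. We study
$$H=D+A^{1/2}\big(XTX^\top-(\operatorname{tr}T)I\big)A^{1/2},\tag{2.1}$$
where $T$ is any positive multiple of $B$ and $D$ is any deterministic real symmetric matrix. Both $S_n$ and $\bar S_p$ have this form. So does the scale-free matrix
$$\hat S_p=\frac{A^{1/2}XBX^\top A^{1/2}-(\operatorname{tr}B)A}{\|A\|_F\|B\|_F}.$$
Under the assumptions of Yu, Xie & Zhou (2021), $\hat S_p$ and $\bar S_p$ differ by a scalar factor with a positive finite limit.

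### 2.2 Preliminary results

The centering comes from the usual equations for separable models (Zhang 2006), with $D$ included.

**Lemma 2.2.** *For each $z\in\mathbb C^+$ there is a unique $s=s(z)\in\mathbb C^+$ such that $s=\operatorname{tr}P$, where*
$$Q=T(I+sT)^{-1},\quad \theta=\operatorname{tr}Q-\operatorname{tr}T,\quad M=(D+\theta A-zI)^{-1},\quad P=A^{1/2}MA^{1/2}.$$
*The solution is analytic, and $\rho(z):=\|P\|_F\|Q\|_F<1$. The function $p^{-1}\operatorname{tr}M$ is the Stieltjes transform of a probability distribution $F_p$ on $[-L,L]$, where*
$$L=\|D\|+\|T\|\operatorname{tr}A+2\big(\|A\|\operatorname{tr}A\,\operatorname{tr}T^2\big)^{1/2}.$$

Extend these functions to $\mathbb C^-$ by conjugation. With $P_a=P(z_a)$ and $Q_a=Q(z_a)$, put
$$\gamma(z_1,z_2)=\operatorname{tr}(P_1P_2)\operatorname{tr}(Q_1Q_2),\qquad \chi(z_1,z_2)=\sum_i(P_1)_{ii}(P_2)_{ii}\sum_j(Q_1)_{jj}(Q_2)_{jj}.$$
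Both have modulus at most $\rho(z_1)\rho(z_2)$. The mean and covariance kernels are
$$\Xi(z)=\tfrac12\log\big(1-\gamma(z,z)\big)-\tfrac{\kappa_4}2\chi(z,z),\qquad \Lambda=-2\log(1-\gamma)+\kappa_4\chi .$$
All logarithms are principal.

We first work under a condition at the single point $z=\mathrm i$. Theorems 2.6 and 2.7 then verify it from explicit assumptions. Let $\varepsilon(z)=\|P(z)\|_F/\Im s(z)$ for $z\in\mathbb C^+$.

**Condition 2.3.** $\limsup\rho(\mathrm i)<1$ and $\varepsilon(\mathrm i)\to0$.

### 2.3 Special case with logarithmic test functions

The normalized characteristic polynomial is
$$\Psi(z)=\exp\Big(p\int\log(z-x)\,d(F^H-F_p)(x)\Big).$$

**Theorem 2.4 (Characteristic polynomial).** *Assume Condition 2.1.*

*(a) For all $p$ and $z\in\mathbb C^+$ we have $\|\Psi(z)\|_2\le C(1-\rho(z))^{-5}$, where $C$ depends only on $\nu_4$.*

*(b) Assume also Condition 2.3. Along any subsequence on which $\gamma$ and $\chi$ converge pointwise, the finite-dimensional distributions of $\Psi$ converge to those of $\exp(Z+\lim\Xi)$. Here $Z$ is a centered Gaussian process with $Z(\bar z)=\overline{Z(z)}$ and $\mathbb EZ(z_1)Z(z_2)=\lim\Lambda(z_1,z_2)$.*

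### 2.4 For general test functions

Let $\mathcal M$ be the class of real compactly supported functions whose derivative is Hölder continuous of some positive order. For $f\in\mathcal M$ and $h$ analytic off the real axis, set
$$\langle h,f\rangle=\lim_{y\downarrow0}\frac1{2\pi\mathrm i}\int f'(x)\,[h(x+\mathrm iy)-h(x-\mathrm iy)]\,dx .$$
Define
$$G_p(f)=p\int f\,d(F^H-F_p),\qquad m_p(f)=\langle\Xi,f\rangle,\qquad v_p(f,g)=\big\langle\langle\Lambda,f\rangle_{z_1},g\big\rangle_{z_2}.$$
Section E shows that these boundary limits exist.

**Theorem 2.5 (Linear spectral statistics).** *Assume Conditions 2.1 and 2.3, and let $f_1,\dots,f_l\in\mathcal M$. Then $m_p(f_j)$ and $v_p(f_j,f_k)$ are bounded, and for every $t\in\mathbb R^l$,*
$$\mathbb E\exp\Big(\mathrm i\sum_jt_jG_p(f_j)\Big)-\exp\Big(\mathrm i\sum_jt_jm_p(f_j)-\frac12\sum_{j,k}t_jt_kv_p(f_j,f_k)\Big)\to0 .$$

Call a sequence of random variables *asymptotically normal* if the Lévy distance from its law to the set of normal laws, point masses included, tends to zero. Our main result is the following.

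**Theorem 2.6 (Effective rank criterion).** *Assume Condition 2.1.*

*(a) Suppose that $r(A)\to\infty$ and that $\operatorname{tr}A^2\operatorname{tr}T^2+\operatorname{tr}(AD^2)/\operatorname{tr}A$ is bounded. Then Condition 2.3 holds, and hence so does the conclusion of Theorem 2.5. The boundedness assumption is automatic for $H=\hat S_p$.*

*(b) Let $\nu_4>1$. Then $\operatorname{tr}f(\hat S_p)$ is asymptotically normal for every real $f\in C_c^\infty(\mathbb R)$ if and only if $r(A)\to\infty$.*

The restriction $\nu_4>1$ excludes only Rademacher entries, and it is needed. For those entries, $A=\operatorname{diag}(1,0,\dots,0)$ and $B=I$ give $\hat S_p=0$.

A very large spike dominates the Frobenius norm, so that $\hat S_p$ describes the scale of the spike. The next theorem works on the scale of the bulk, however large the spikes are.

**Theorem 2.7 (Unbounded spectra).** *Assume Condition 2.1. Let $H=A^{1/2}XTX^\top A^{1/2}-\tau_pA$ with $\tau_p\in\mathbb R$, and let $t_1,\dots,t_n$ be the eigenvalues of $pT$. Suppose that*

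1. *$F^A$ converges weakly to a probability distribution $F_*\ne\delta_0$;*
2. *$\sigma_p=p^{-1}\sum_j\frac{t_j^2}{1+t_j^2}\delta_{t_j}$ converges weakly to a nonzero finite measure $\sigma$;*
3. *$c_p=p^{-1}\sum_j\frac{t_j}{1+t_j^2}-\tau_p$ is bounded.*

*Then Condition 2.3 holds, and hence so does the conclusion of Theorem 2.5.*

Compact support of the test functions is unnecessary when the supports of $F_p$ stay bounded.

**Corollary 2.8.** *Assume Conditions 2.1 and 2.3, and let $F_p$ be supported in a fixed compact interval $\mathcal I$ for large $p$. Then any given neighborhood of $\mathcal I$ contains the spectrum of $H$ with probability tending to one. Theorem 2.5 holds for all real functions with a Hölder derivative near $\mathcal I$. For functions analytic near $\mathcal I$,*
$$m_p(f)=-\frac1{2\pi\mathrm i}\oint f'(z)\Xi(z)\,dz,\qquad v_p(f,g)=-\frac1{4\pi^2}\oint\!\!\oint f'(z_1)g'(z_2)\Lambda(z_1,z_2)\,dz_1dz_2,$$
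*with counterclockwise contours around $\mathcal I$.*

**Comparison with Yu, Xie & Zhou (2021).** Under their Condition 2.1, Theorem 2.6(a) applies to $\bar S_p$, and $L\le(2+\sqrt{p/n})\|A\|\|B\|$. Corollary 2.8 therefore gives the CLT for all their test functions, with arbitrary eigenvectors and arbitrary $\nu_4$. Our $F_p$ retains the whole spectrum of $B$, so the remaining mean correction is bounded and has a closed form. Since $\|sT\|\to0$ in this setting,
$$\chi(z_1,z_2)=\Big(\frac1n\sum_jB_{jj}^2\Big)\frac1p\sum_iP_{ii}(z_1)P_{ii}(z_2)+o(1).$$
The eigenvectors of $A$ enter only through this term.

## 3 Applications to hypothesis testing

### 3.1 Two examples

**Example 1: spiked models.** Let $p/n\to0$, $T=B/\sqrt{np}$ and $F^A\to F_*\neq\delta_0$. Suppose that all but $o(p)$ eigenvalues $b_j$ of $B$ lie in a fixed bounded interval. Write $\sum'$ for a sum over these eigenvalues, and suppose that $n^{-1}\sum' b_j^2\to\bar\lambda>0$. Then $\sigma_p\to\bar\lambda\delta_0$, and Theorem 2.7 applies with $\tau_p=(np)^{-1/2}\sum'b_j+O(1)$.

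The spikes of both factors may have any size. If those of $B$ sum to $O(\sqrt{np})$, we may take $H=\bar S_p$.

Similarly, let $p/n\to c\in(0,\infty)$ and take $T=B/n$, $\tau_p=0$. The CLT for $S_n$ then holds as soon as $F^A$ and $F^B$ converge weakly to laws other than $\delta_0$.

**Example 2: power-law temporal spectrum.** Let $p/n\to0$ and $b_j=j^{-\beta}$ with $\beta>1/2$, and take $T=p^{\beta-1}B$. By Riemann summation, $\sigma_p$ converges to the image of $(1+x^{2\beta})^{-1}dx$ on $(0,\infty)$ under $x\mapsto x^{-\beta}$. Theorem 2.7 applies if $F^A\to F_*\ne\delta_0$ and $\tau_p$ is chosen so that $c_p=0$.

### 3.2 Testing statistic

To test $A=I$ when $B$ and $\nu_4$ are known, put
$$\tilde S=(np)^{-1/2}\big(A^{1/2}XBX^\top A^{1/2}-(\operatorname{tr}B)I\big),\qquad \mathcal T=\frac{\operatorname{tr}\tilde S^2-(p+1)\lambda-\kappa_4\lambda'}{2\lambda},$$
where $\lambda=n^{-1}\operatorname{tr}B^2$ and $\lambda'=n^{-1}\sum_jB_{jj}^2$. Yu, Xie & Zhou (2021) proposed the test based on $\operatorname{tr}\tilde S^2$ and studied alternatives with $\operatorname{tr}(A-I)^2\ge c_0p$. The matrix $D$ in (2.1) lets us reach the scale $p/n$, at which the power is nontrivial.

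**Theorem 3.1.** *Assume Condition 2.1 and $p/n\to0$. Let $\|B\|$ be bounded, $\operatorname{tr}B=n$ and $\operatorname{tr}A=p$. If $\frac{n}{2p\lambda}\operatorname{tr}(A-I)^2\to d\in[0,\infty)$, then $\mathcal T$ converges in distribution to $\mathcal N(d,1)$.*

## 4 Conclusions and discussions

For $\hat S_p$, asymptotic normality of smooth LSS is decided by the effective rank of $A$ alone. On the bulk scale, weak convergence of the spectra is enough.

The results have some limits. We treat real entries and give no rate of convergence. When the spectrum is unbounded the test functions are compactly supported, so the diverging sample eigenvalues themselves are not described. Finally, the variance can tend to zero in the generality of Theorem 2.6. In the setting of Corollary 2.8, however, formula (G.1) gives $v_p(x^2,x^2)\ge4$ for $\hat S_p$.

---

# Supplementary material

## A Outline of the proof

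Section B studies the deterministic equations. Section C expands $\Psi$ exactly into centered polynomials of degree $2k$ in $X$, and bounds their $L^2$ norms by a multiple of $(k+1)^3\rho^k$. Only finitely many terms then matter, and Section D finds their joint limit by the method of moments. Section E passes to general test functions using the harmonicity of $\log|\Psi|$. Section F proves Theorems 2.6 and 2.7, and Section G proves Theorem 3.1.

We repeatedly use the following *approximation principle* (Billingsley 1999, Theorem 3.2). Suppose that $U_{p,K}\Rightarrow U_K$ for each $K$, that $U_K\Rightarrow U$, and that $\lim_K\limsup_p\mathbb P(|U_p-U_{p,K}|>\delta)=0$ for all $\delta>0$. Then $U_p\Rightarrow U$.

## B The non-random part

### B.1 Proof of Lemma 2.2

Write $\eta=\Im z$ and $N=MA^{1/2}$. For any $s\in\mathbb C^+$ and any $\theta$ with $\Im\theta\le0$,
$$\Im\operatorname{tr}Q=-\|Q\|_F^2\,\Im s,\qquad \Im M=M^*(\eta I+|\Im\theta|A)M,\qquad \Im P=\eta N^*N+|\Im\theta|P^*P.\tag{B.1}$$
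It follows that $\|M\|\le1/\eta$ and $\|P\|\le1/|\Im\theta|$. Diagonalizing $T$ gives $\|Q\|\le1/\Im s$.

*Existence and uniqueness.* Define
$$\Gamma(s)=\operatorname{tr}T(I+sT)^{-1}-\operatorname{tr}T,\qquad \Phi(\theta)=\operatorname{tr}A(D+\theta A-zI)^{-1}.$$
The function $\Gamma$ maps $\mathbb C^+$ into $\mathbb C^-$. The function $\Phi$ maps the closed lower half-plane into $\mathbb C^+$, and there $|\Phi|\le\operatorname{tr}A/\eta$. It is rational and satisfies $|\Phi(\theta)|\le p/|\Im\theta|$ on $\mathbb C^-$, so it vanishes at infinity.

Let $h=\Phi\circ\Gamma$. By Brouwer's theorem, $h+\mathrm i\delta$ has a fixed point in $\{\Im s\ge\delta,\ |s|\le\operatorname{tr}A/\eta+\delta\}$. Let $s_0$ be a limit point of these fixed points as $\delta\downarrow0$. If $s_0$ were a pole of $\Gamma$, we would get $s_0=\Phi(\infty)=0$, which is not a pole. Hence $s_0=\Phi(\Gamma(s_0))\in\mathbb C^+$. The fixed point is unique by Schwarz's lemma, since $h$ is not the identity.

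At the solution, taking traces in (B.1) and applying the Cauchy–Schwarz inequality gives
$$1-\rho^2=\frac{\eta\|N\|_F^2}{\Im s}\ge\frac{\eta|s|^2}{\operatorname{tr}A\;\Im s}>0.\tag{B.2}$$
Thus $|h'(s)|=|\operatorname{tr}P^2\operatorname{tr}Q^2|<1$, and $s(z)$ is analytic by the implicit function theorem.

*Support.* Put $y=(\|A\|\operatorname{tr}T^2/\operatorname{tr}A)^{1/2}$ and $r=1/(\|T\|+y)$. For $|s|\le r$ we have $|\Gamma(s)|\le\operatorname{tr}T^2/y$, and so $\|D+\Gamma(s)A\|\le L-\operatorname{tr}A/r$. Therefore $|h|<r$ on this disc for every complex $z$ with $|z|>L$.

By Rouché's theorem, $h$ has exactly one fixed point in the disc, and it is simple. This fixed point is analytic in $z$, real for real $z$, and equal to $s(z)$ for large $\eta$. So $M$ continues analytically to $|z|>L$, is real on the real axis there, and equals $-I/z+O(z^{-2})$.

Since $\Im M$ is positive definite on $\mathbb C^+$, the functions $p^{-1}\operatorname{tr}M$ and $s/\operatorname{tr}A$ are Stieltjes transforms of probability measures $F_p$ and $\mu$ on $[-L,L]$. ∎

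At infinity, $\theta=\operatorname{tr}A\operatorname{tr}T^2/z+O(z^{-2})$. Expanding $M$ to order $z^{-3}$ gives
$$\int x^2d\mu=\frac{\operatorname{tr}AD^2}{\operatorname{tr}A}+\operatorname{tr}A^2\operatorname{tr}T^2,\qquad p\int x^2dF_p=\operatorname{tr}D^2+(\operatorname{tr}A)^2\operatorname{tr}T^2.\tag{B.3}$$

### B.2 From $z=\mathrm i$ to general $z$

**Lemma B.1.** *Let $\omega=\omega(z)=(1+|z|^2)/|\Im z|$. For $z\in\mathbb C^+$,*
$$1-\rho(z)^2\ge\omega^{-6}\big(1-\rho(\mathrm i)^2\big),\qquad \varepsilon(z)\le\omega^2(1+\omega|z-\mathrm i|)\,\varepsilon(\mathrm i).$$

*Proof.* For an analytic map $g:\mathbb C^+\to\mathbb C^+$, the Schwarz–Pick inequality reads $|g(z)-g(\mathrm i)|^2\le(\omega-2)\Im g(z)\Im g(\mathrm i)$. It implies
$$\omega^{-1}\le\frac{\Im g(z)}{\Im g(\mathrm i)}\le\omega,\qquad 1+\frac{|g(z)-g(\mathrm i)|}{\min\{\Im g(z),\Im g(\mathrm i)\}}\le\omega.\tag{B.4}$$
We apply this to the identity map, to $s$ and to $-\theta$.

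Let $\{z_1,z_2\}=\{z,\mathrm i\}$, and let subscripts denote evaluation at these points. Put
$$\tilde M=(D+\theta_1A-z_2I)^{-1},\qquad K=I+(z_2-z_1)\tilde M,\qquad K'=I+(\theta_1-\theta_2)P_2 .$$
Then $\|K\|,\|K'\|\le\omega$. The resolvent identity gives $\tilde M=KM_1=M_1K$ and
$$N_2=KN_1K',\qquad P_2=\big(P_1+(z_2-z_1)N_1^\top KN_1\big)K'.$$

Taking $z_2=\mathrm i$ gives $\|N(\mathrm i)\|_F\le\omega^2\|N(z)\|_F$. The first claim follows from (B.2) and (B.4).

Taking $z_1=\mathrm i$, Hölder's inequality for Schatten norms and (B.1) give $\|N_1^\top KN_1\|_F\le\omega\|N_1^*N_1\|_F\le\omega\|P_1\|_F$. The second claim follows from (B.4). ∎

Define the *balanced pair* $\hat P=cP$, $\hat Q=Q/c$, where $c^2=\|Q\|_F/\|P\|_F$. Using $|\Im\theta|=\|Q\|_F^2\Im s$ and the bounds after (B.1), we obtain
$$\|\hat P\|_F^2=\|\hat Q\|_F^2=\rho,\qquad \|\hat P\|^4\le\|P\|^2\|Q\|_F^2\le\varepsilon,\qquad \|\hat Q\|^2\le\|Q\|\|P\|_F\le\varepsilon.\tag{B.5}$$
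Balancing does not change $\gamma$ or $\chi$.

## C The random part: proof of Theorem 2.4(a)

### C.1 Centered polynomials

Let $Y=(y_\ell)$ be a $p\times n$ matrix of indeterminates, indexed by $\ell=(i,j)$. For a polynomial $F=\sum_\alpha c_\alpha Y^\alpha$, set $\|F\|_{\mathcal F}^2=\sum_\alpha\alpha!\,|c_\alpha|^2$. This is the mean of $|F|^2$ at a standard complex Gaussian matrix, so it is invariant under unitary changes of variables.

Let $\mathcal P$ be the space of polynomials of degree at most two in each variable. For $F\in\mathcal P$, define $W(F)$ by replacing $y_\ell$ with $x_\ell$ and $y_\ell^2$ with $x_\ell^2-1$ in every monomial. Equivalently, $W(F)=(e^{-\mathcal L}F)(X)$, where $\mathcal L=\frac12\sum_\ell\partial_\ell^2$.

**Lemma C.1.** *Let $(x_\ell,x'_\ell)$ be i.i.d. pairs of standardized variables, and define $W'$ from the $x'_\ell$. If $F\in\mathcal P$ has degree at most $d$, then*
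$$\|W(F)\|_2\le C_d\|F\|_{\mathcal F},\qquad \|W(F)-W'(F)\|_2\le C_d\|x_{11}-x'_{11}\|_4\|F\|_{\mathcal F}.$$
*The constant depends only on $d$ and on a bound for the fourth moments.*

*Proof.* Monomials involving different sets of variables have orthogonal images under $W$, and also under $W-W'$. At most $2^d$ monomials involve a given set. For a single monomial, both bounds follow from independence and telescoping. ∎

We shall use twice that every minor $\mathfrak d$ of a matrix of indeterminates satisfies
$$\partial_{ij}\partial_{kl}\mathfrak d=-\partial_{il}\partial_{kj}\mathfrak d\qquad\text{for all }i,j,k,l.\tag{C.1}$$

### C.2 Expansion of the characteristic polynomial

Write $q=\operatorname{tr}Q$. We have
$$\Psi=e^{sq}\,\frac{\det\big(M(H-zI)\big)}{\det(I+sT)},$$
because both sides tend to $1$ at infinity and have logarithmic derivative $\operatorname{tr}M-\operatorname{tr}(H-zI)^{-1}$.

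Now $H-zI=M^{-1}+A^{1/2}(XTX^\top-qI)A^{1/2}$ and $I-sQ=(I+sT)^{-1}$. Schur's formula therefore gives
$$\Psi=e^{sq}\mathcal D(-q,-s,X),\qquad \mathcal D(u,v,Y)=\det\begin{pmatrix}I+uP&PY\\-QY^\top&I+vQ\end{pmatrix}.\tag{C.2}$$
With $s=\operatorname{tr}P$ and $q=\operatorname{tr}Q$, this expression is invariant under $(P,Q)\mapsto(cP,Q/c)$. **Until the end of Section D we replace $(P,Q)$ by the balanced pair**, and $s,q$ by its traces.

Let $w$ be a standard complex Gaussian variable. Define, for almost every $w$,
$$P_w=(I+wP)^{-1}P,\qquad Q_w=(I+\bar wQ)^{-1}Q,$$
$$g(w)=e^{-sw-q\bar w}\det(I+wP)\det(I+\bar wQ).$$
The matrices $P,Q,P_w,Q_w$ are complex symmetric. Let $R_k(P,Q)$ be the polynomial $e_k(PYQY^\top)$. The next lemma is an identity of Hubbard–Stratonovich type.

**Lemma C.2.** *We have $\Psi=\sum_{k\ge0}W(V_k)$, where $V_k=\mathbb E_w[g(w)R_k(P_w,Q_w)]$.*

*Proof.* Suppose first that $P$ and $Q$ are invertible. Then
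$$\mathcal D=\det P\,\det Q\,\det\begin{pmatrix}P^{-1}+uI&Y\\-Y^\top&Q^{-1}+vI\end{pmatrix}.$$
On the last determinant, $\partial/\partial y_{ij}$ acts as $\partial_{i,p+j}-\partial_{p+j,i}$. By (C.1), its square acts as $2\partial_{ii}\partial_{p+j,p+j}$. Summing over $i,j$ gives $\mathcal L\mathcal D=\partial_u\partial_v\mathcal D$. By continuity this holds for all $P,Q$.

Since $\mathbb Ew^a\bar w^b=a!\,\mathbf 1_{a=b}$, it follows that
$$\mathcal D(u,v,X)=W\big(e^{\partial_u\partial_v}\mathcal D\big)=W\big(\mathbb E_w\mathcal D(u+w,v+\bar w,\cdot)\big).$$
Every polynomial $\phi$ satisfies
$$e^{sq}\,\mathbb E\phi(w-q,\bar w-s)=\mathbb E\big[e^{-sw-q\bar w}\phi(w,\bar w)\big],$$
as one checks on the generating function $\phi(u,v)=e^{au+bv}$. Finally,
$$e^{-sw-q\bar w}\mathcal D(w,\bar w,Y)=g(w)\det(I+P_wYQ_wY^\top)=g(w)\sum_kR_k(P_w,Q_w).$$
Substituting these three identities into (C.2) proves the lemma. ∎

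### C.3 The second moment

The constant in Lemma C.1 is exponential in the degree, which is too large when $\rho$ is close to one. For $R_k$ it can be replaced by a polynomial.

**Lemma C.3.** *For arbitrary complex symmetric $P$ and $Q$, the polynomial $R_k=R_k(P,Q)$ satisfies*
$$\|R_k\|_{\mathcal F}^2=k!\,(k+1)!\,e_k(PP^*)\,e_k(QQ^*),\tag{C.3}$$
$$\|W(R_k)\|_2^2\le e^{|\kappa_4|}(1+2k|\kappa_3|)^4\,\|R_k\|_{\mathcal F}^2.\tag{C.4}$$

*Proof.* By the Cauchy–Binet formula, summing over index sets of size $k$,
$$R_k=\sum_{I,I',J,J'}\det P_{I'I}\,\det Q_{JJ'}\,\det Y_{IJ}\,\det Y_{I'J'}.\tag{C.5}$$

*Step 1: the norm.* A complex symmetric matrix has a Takagi factorization $U\Sigma U^\top$, with $U$ unitary and $\Sigma$ diagonal and nonnegative. By unitary invariance we may therefore take $P$ and $Q$ diagonal when proving (C.3).

Then (C.5) is a combination of the polynomials $(\det Y_{IJ})^2$, which are mutually orthogonal. The squared modulus of a $k\times k$ standard complex Gaussian determinant is distributed as a product of independent Gamma variables with shapes $1,\dots,k$. Hence $\|(\det Y_{IJ})^2\|_{\mathcal F}^2=k!(k+1)!$, and (C.3) follows.

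*Step 2: second derivatives.* We claim that for every $m\geq0$,
$$\sum_{\ell_1,\dots,\ell_m}\big\|2^{-m}\partial_{\ell_1}^2\cdots\partial_{\ell_m}^2R_k\big\|_{\mathcal F}^2\le\|R_k\|_{\mathcal F}^2.\tag{C.6}$$
We argue by induction on $m$, simultaneously for all $k,P,Q$. The cases $m=0$ and $k=0$ are trivial. By continuity we may assume that the diagonal entries of $P$ and $Q$ are nonzero.

Let $P^{(i)}$ have entries $P_{ab}-P_{ai}P_{ib}/P_{ii}$, and define $Q^{(j)}$ likewise. If $i\in I\cap I'$, then $\det P_{I'I}=\pm P_{ii}\det P^{(i)}_{I'\setminus i,\,I\setminus i}$. The sign is the parity of the sum of the positions of $i$ in $I$ and $I'$. These signs, and those for $Q$, cancel the cofactor signs that arise when (C.5) is differentiated. Thus
$$\tfrac12\partial_{ij}^2R_k(P,Q)=P_{ii}Q_{jj}\,R_{k-1}(P^{(i)},Q^{(j)}).$$
Moreover,
$$\sum_i|P_{ii}|^2e_{k-1}(P^{(i)}P^{(i)*})=\sum_{I,I'}|I\cap I'|\,|\det P_{I'I}|^2\le k\,e_k(PP^*),$$
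and similarly for $Q$. By the induction hypothesis and (C.3), the left side of (C.6) is at most
$$(k-1)!\,k!\,k^2\,e_k(PP^*)e_k(QQ^*)\le\|R_k\|_{\mathcal F}^2 .$$

*Step 3: the third cumulant.* Take a second matrix $Y'$ of indeterminates, and put
$$\Theta=\tfrac12\sum_\ell\partial_\ell^2\partial_\ell',\qquad \Theta'=\tfrac12\sum_\ell\partial_\ell\partial_\ell'^2,\qquad \Omega=\tfrac14\sum_\ell\partial_\ell^2\partial_\ell'^2 .$$
For $F,G\in\mathcal P$,
$$\mathbb E\,W(F)W(G)=\exp\Big(\sum_\ell\partial_\ell\partial'_\ell+\kappa_3\Theta+\kappa_3\Theta'+\kappa_4\Omega\Big)F(Y)G(Y')\Big|_{Y=Y'=0}.\tag{C.7}$$
Indeed, for monomials both sides factor over $\ell$. In one variable the identity states that $x$ and $x^2-1$ are centered, with $\mathbb Ex^2=1$, $\mathbb Ex(x^2-1)=\kappa_3$ and $\mathbb E(x^2-1)^2=2+\kappa_4$.

Now let $F=\mathfrak d_1\mathfrak d_2$ and $G=\mathfrak d_3\mathfrak d_4$ be products of minors. Give each minor its own copy of the variables, with derivatives $\partial^{(a)}_\ell$. Minors are affine in each variable. By the product rule, $\Theta$ therefore acts as $\Theta_3+\Theta_4$, where
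$$\Theta_a=\sum_\ell\partial^{(1)}_\ell\partial^{(2)}_\ell\partial^{(a)}_\ell .$$
In $\Theta_a^2$, exchange the two column indices of summation. By (C.1), each of the three minors changes sign. Hence $\Theta_a^2$ annihilates $\mathfrak d_1\mathfrak d_2\mathfrak d_3\mathfrak d_4$.

Since $\Theta_3$ and $\Theta_4$ commute, $\Theta^3$ annihilates $F(Y)G(Y')$. By symmetry so does $\Theta'^3$. By (C.5), the same holds when $F=R_k$ and $G$ is $R_k$ with conjugated coefficients.

*Step 4: conclusion.* For this choice of $F$ and $G$, expand (C.7) into the terms $\Omega^m\Theta^a\Theta'^b$. Only $a,b\le2$ occur, and the coefficient is $\kappa_4^m\kappa_3^{a+b}/(m!\,a!\,b!)$.

The remaining factor $\exp(\sum\partial_\ell\partial'_\ell)$, evaluated at zero, produces the inner product belonging to $\|\cdot\|_{\mathcal F}$. Each term is thus a sum, over $m+a+b$ indices, of inner products of two derivatives of $R_k$.

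Apply the Cauchy–Schwarz inequality to this sum. For $V\in\mathcal P$ of degree at most $2k$, both $\sum_\ell\|\partial_\ell V\|_{\mathcal F}^2$ and $\sum_\ell\|\frac12\partial_\ell^2V\|_{\mathcal F}^2$ are at most $2k\|V\|_{\mathcal F}^2$. We use this for $a+b$ of the indices and (C.6) for the other $m$. The sum is then at most $(2k)^{a+b}\|R_k\|_{\mathcal F}^2$ in modulus. Summing over $m,a,b$ gives (C.4). ∎

*Proof of Theorem 2.4(a).* A nonnegative definite matrix $U$ satisfies $\det U\le e^{\operatorname{tr}(U-I)}$. Hence, for $t\ge0$,
$$\begin{aligned}\big|e^{-sw}\det(I+wP)\big|^2\sum_kt^ke_k(P_wP_w^*)&=|e^{-sw}|^2\det\big((I+wP)(I+wP)^*+tPP^*\big)\\&\le e^{\rho(|w|^2+t)}.\end{aligned}$$
Take $t=k/\rho$ and use Stirling's inequality to obtain
$$\big|e^{-sw}\det(I+wP)\big|^2e_k(P_wP_w^*)\le3\sqrt{k+1}\,\frac{\rho^k}{k!}\,e^{\rho|w|^2}.$$
The analogous bound holds for $Q$. By (C.3),
$$|g(w)|\,\|R_k(P_w,Q_w)\|_{\mathcal F}\le3(k+1)\rho^ke^{\rho|w|^2}.\tag{C.8}$$
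Since $\mathbb Ee^{\rho|w|^2}=(1-\rho)^{-1}$, Minkowski's inequality and (C.4) give
$$\|W(V_k)\|_2\le C(k+1)^3\rho^k/(1-\rho).\tag{C.9}$$
Summing over $k$ in Lemma C.2 completes the proof. ∎

## D Finite-dimensional distribution: proof of Theorem 2.4(b)

Fix finitely many nonreal points $z_a$, forming a set closed under conjugation. Let $(P_a,Q_a)$ be their balanced pairs. By Lemma B.1 and (B.5), we have $\rho(z_a)\le\rho_0<1$ and $\|P_a\|+\|Q_a\|\to0$. Write $\gamma_{ab}$ and $\chi_{ab}$ for the limits of the kernels at $(z_a,z_b)$.

### D.1 Removing the auxiliary variable

We omit the index $a$ in this subsection. For fixed $w$,
$$g(w)=\exp\big(-\tfrac12w^2\operatorname{tr}P^2-\tfrac12\bar w^2\operatorname{tr}Q^2\big)+o(1),\qquad \|P_w-P\|_F+\|Q_w-Q\|_F\to0 .$$
By (C.3), $\|R_k(P,Q)\|_{\mathcal F}\le\sqrt{k+1}\,\|P\|_F^k\|Q\|_F^k$ for all symmetric $P,Q$. Cauchy's estimate then shows that the polynomial map $(P,Q)\mapsto R_k(P,Q)$ is Lipschitz on Frobenius balls, uniformly in $p$ and $n$.

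Termwise integration gives
$$\mathbb E_w\exp\big(-\tfrac12w^2\operatorname{tr}P^2-\tfrac12\bar w^2\operatorname{tr}Q^2\big)=\sum_m\binom{2m}m\Big(\frac{\gamma(z,z)}4\Big)^m=(1-\gamma(z,z))^{-1/2}.$$
The bound (C.8) justifies dominated convergence in $w$. Together with Lemma C.1 this yields, for each fixed $k$,
$$\big\|W(V_k)-(1-\gamma(z,z))^{-1/2}W(R_k(P,Q))\big\|_2\to0.\tag{D.1}$$

### D.2 A bound for graph sums

Consider a finite multigraph, with loops allowed, whose edges carry complex symmetric matrices. Label the vertices by indices, and multiply the matrix entries that the edges select. The *value* of the graph is the sum of this product over all labelings.

**Lemma D.1.** *Suppose that each vertex meets at least two distinct edges. Suppose also that each matrix has Frobenius norm at most $1$ and spectral norm at most $\delta\le1$. Then the value has modulus at most $1$. It has modulus at most $\delta$ if some component has three or more edges.*

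*Proof.* If every summation variable occurs in at least two factors, a sum of products is bounded by the product of the $\ell^2$ norms of the factors. This follows by applying the Cauchy–Schwarz inequality to one variable at a time, and it gives the first claim.

Consider a component with at least three edges. Suppose that one of its vertices meets at least three edges. Fix the label $i$ of that vertex and apply the same inequality to the other labels. This leaves a product of at least three Euclidean norms of $i$-th columns. One of them is at most $\delta$, and the product of the others sums over $i$ to at most $1$.

Otherwise the component is a cycle, or a path with a loop at each end. Its value is $\operatorname{tr}(U_1\cdots U_m)$ or $\operatorname{diag}(U_1)^\top U_2\cdots U_{m-1}\operatorname{diag}(U_m)$, with $m\ge3$. Both have modulus at most $\delta$. ∎

### D.3 Convergence of cycles

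Assume for now that the entries are bounded, and let $\mathcal K$ be the cumulant generating function of $X$. Extend $W$ linearly to all polynomials by comparing coefficients in
$$W(e^{\langle t,Y\rangle})=e^{\langle t,X\rangle-\mathcal K(t)}.$$
On $\mathcal P$ this agrees with the earlier definition.

Call $\mathcal C_m^a=\operatorname{tr}[(P_aYQ_aY^\top)^m]$ a *cycle* of length $m$, and let $U_1,\dots,U_r$ be products of cycles. Call each occurrence of $Y$ or $Y^\top$ in these products a *leg*. The factors $P_a$ match the legs in pairs through their row indices. The factors $Q_a$ match them in pairs through their column indices.

We have $\mathbb E\prod_jW(e^{\langle t_j,Y\rangle})=\exp\big(\mathcal K(\sum_jt_j)-\sum_j\mathcal K(t_j)\big)$. Comparing coefficients gives the diagram formula for Appell polynomials (Giraitis & Surgailis 1986), which here reads
$$\mathbb E\prod_jW(U_j)=\sum_\pi\Big(\prod_{\beta\in\pi}\kappa_{|\beta|}\Big)\operatorname{val}(\mathcal G_P^\pi)\operatorname{val}(\mathcal G_Q^\pi).\tag{D.2}$$
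The sum is over partitions $\pi$ of the legs in which no block lies within a single $U_j$. Both graphs have the blocks as vertices. Their edges are the factors $P_a$ and the factors $Q_a$, respectively.

Each block contains legs from two different $U_j$, so it meets two distinct edges in each graph. By Lemma D.1, a partition contributes $o(1)$ unless every component of both graphs has exactly two edges. Such a component is either one vertex with two loops or two vertices joined by a double edge. This leaves two types of block.

* A block of size four is closed under both matchings, so it is a union of cycles. It must consist of two cycles $\mathcal C_1^a$ and $\mathcal C_1^b$ from different $U_j$. Its limiting contribution is $\kappa_4\chi_{ab}$.
* The blocks of size two define an involution that commutes with both matchings. It maps each remaining cycle $\mathcal C_m^a$ onto a cycle $\mathcal C_m^b$ in another $U_j$. There are exactly $2m$ such maps between two cycles, one for each image of a given leg. Each contributes $\gamma_{ab}^m$ in the limit.

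Thus (D.2) converges to a sum over pairings of the cycles, with no pair inside one $U_j$. The pair $(\mathcal C_m^a,\mathcal C_{m'}^b)$ has weight
$$\mathbf 1_{m=m'}\big(2m\gamma_{ab}^m+\mathbf 1_{m=1}\kappa_4\chi_{ab}\big).\tag{D.3}$$

Take each $U_j$ to be a single cycle. It follows that the $W(\mathcal C_m^a)$ converge jointly, in moments and in law, to centered Gaussian variables $\xi_m^a$ with $\mathbb E\xi_m^a\xi_{m'}^b$ given by (D.3).

For general $U_j$, the limit is the joint moment of the corresponding Wick products of the $\xi_m^a$. The Wick product corresponding to a product of cycles $U$ is a polynomial $\phi$ in the $\xi_m^a$. Expanding the square shows that $\mathbb E|W(U)-\phi((W(\mathcal C_m^a))_{m,a})|^2\to0$. Hence the variables $W(U)$ converge jointly in law to these Wick products.

Newton's identity states that
$$\sum_kt^kR_k(P_a,Q_a)=\exp\Big(\sum_{m\ge1}(-1)^{m-1}t^m\mathcal C_m^a/m\Big).$$
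Therefore, jointly in $a$ and in finitely many $k$, the variable $W(R_k(P_a,Q_a))$ converges in law to the coefficient of $t^k$ in
$$\exp\big(Z_a(t)-\tfrac12\mathbb EZ_a(t)^2\big),\qquad Z_a(t)=\sum_{m\ge1}\frac{(-1)^{m-1}}m\,t^m\xi_m^a.\tag{D.4}$$

### D.4 Truncation and summation

For unbounded entries, let $x'_\ell$ be the standardization of $x_\ell\mathbf 1_{|x_\ell|\le K}$. As $K\to\infty$, we have $\|x_{11}-x_{11}'\|_4\to0$ and the fourth cumulants converge. Lemma C.1 and the approximation principle therefore extend the last convergence statement to all laws in Condition 2.1.

Since $\mathbb E|\xi_m^a|^2\le Cm\rho_0^{2m}$, the function in (D.4) is almost surely analytic on $|t|<1/\rho_0$. By (C.9), the tails of the series in Lemma C.2 are uniformly small in $L^2$. Using (D.1) and the approximation principle once more, we obtain, jointly in $a$,
$$\Psi(z_a)\Rightarrow(1-\gamma_{aa})^{-1/2}\exp\big(Z_a(1)-\tfrac12\mathbb EZ_a(1)^2\big).$$
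Finally, (D.3) gives $\mathbb EZ_a(1)Z_b(1)=-2\log(1-\gamma_{ab})+\kappa_4\chi_{ab}$. The limit is therefore $\exp(Z_a(1)+\lim\Xi(z_a))$. ∎

## E Proof of Theorem 2.5 and Corollary 2.8

### E.1 Proof of Theorem 2.5

By linearity it suffices to treat one function $f$. Let $f'$ be Hölder continuous of order $\alpha\in(0,1)$.

*An area formula.* We use an extension in the spirit of the Helffer–Sjöstrand formula. Let $\varphi$ be a smooth, even, compactly supported probability density. Let $\psi\in C_c^\infty(\mathbb R)$ be even and equal to $1$ on $[-1,1]$. Put
$$\tilde f(x+\mathrm iy)=\psi(y)\int f(x+yt)\varphi(t)\,dt .$$
This function is compactly supported, even in $y$, and smooth for $y\ne0$. It satisfies
$$\tilde f_x-\mathrm i\tilde f_y=f'(x)+O(|y|^\alpha),\qquad |\Delta\tilde f|\le C|y|^{\alpha-1}.$$
For the second bound, note that near the axis each second derivative has the form $y^{-1}\int f'(x+yt)\varphi_1(t)dt$ with $\int\varphi_1=0$.

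Let $h$ be analytic off the axis, with $h=O(\log(1/|y|))$ near the axis, locally uniformly in $x$. Then $h\Delta\tilde f=4\bar\partial(h\,\partial\tilde f)$. Apply Stokes' theorem on $|y|>\delta$ and let $\delta\downarrow0$. This shows that $\langle h,f\rangle$ exists and that
$$\langle h,f\rangle=\frac1{2\pi}\int_{\mathbb C}h\,\Delta\tilde f\,dx\,dy.\tag{E.1}$$

By Lemma B.1, $|\Xi(z_1)|+|\Lambda(z_1,z_2)|\le C\log\omega(z_1)$, uniformly in $p$ and $z_2$. So $m_p$ and $v_p$ exist, are bounded, and are given by applying (E.1) once and twice, respectively.

The jump of $\log(z-\lambda)$ across the axis at $x$ is $2\pi\mathrm i\,\mathbf 1_{x<\lambda}$. Apply (E.1) to the exponent in the definition of $\Psi$, whose imaginary part is odd in $y$. This gives
$$G_p(f)=\frac1\pi\int_{\mathbb C^+}u\,\Delta\tilde f\,dx\,dy,\qquad u=\log|\Psi|.\tag{E.2}$$

By Montel's theorem, every subsequence has a further one along which $\gamma$ and $\chi$ converge locally uniformly. We work along such a subsequence. By dominated convergence, $m_p(f)\to m$ and $v_p(f,f)\to v$ for some $m$ and $v$. It suffices to show that $G_p(f)\Rightarrow\mathcal N(m,v)$.

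*Away from the axis.* The limit in Theorem 2.4(b) is almost surely nonzero at each point. Hence the finite-dimensional distributions of $u$ converge to those of $\Re(Z+\lim\Xi)$. In particular, $u(\mathrm i)$ is tight.

Let $U$ be a domain containing $\mathrm i$, with compact closure in $\mathbb C^+$. Theorem 2.4(a), Lemma B.1 and the mean value inequality give $\mathbb E\sup_U|\Psi|^2\le C$. Apply Harnack's inequality to the nonnegative harmonic function $\sup_Uu-u$, and then the interior gradient estimate. It follows that the suprema of $|u|$ and $|\nabla u|$ over any compact subset of $\mathbb C^+$ are tight.

*Near the axis.* For fixed $p$ and $y>0$, the function $u(\cdot+\mathrm iy)$ is bounded and harmonic on the closed upper half-plane. Poisson's formula and the identity $|u|=2u_+-u$ give
$$\int\frac{|u(x+\mathrm iy)|}{1+x^2}dx=2\int\frac{u_+(x+\mathrm iy)}{1+x^2}dx-\pi\,u(\mathrm i+\mathrm iy).$$
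By Jensen's inequality, Theorem 2.4(a) and Lemma B.1,
$$\mathbb Eu_+(z)\le\log(1+\mathbb E|\Psi(z)|)\le C\log\omega(z).$$
For $\delta<1$, the part of (E.2) with $0<y<\delta$ is therefore bounded by the sum of two terms. The first has expectation at most $C\delta^\alpha\log(2/\delta)$. The second is $C\delta^\alpha\sup_{0\le y\le1}|u(\mathrm i+\mathrm iy)|$. Both tend to zero in probability as $\delta\downarrow0$, uniformly in $p$.

*Conclusion.* These estimates show that (E.2) is approximated in probability, uniformly in $p$, by finite Riemann sums over $y\ge\delta$. Each such sum has a normal limit. The mean and variance of that limit are the corresponding Riemann sums for the area integrals representing $m$ and $v$. They converge to $m$ and $v$ as the mesh, and then $\delta$, tend to zero. The approximation principle finishes the proof. ∎

### E.2 Proof of Corollary 2.8

For a real unit vector $a$, the function $a^\top Ma$ is the Stieltjes transform of a measure dominated by $pF_p$. By polarization, $M$, $P$ and $s$ continue analytically to $\mathbb C\setminus\mathcal I$. Also, $\mu$ is supported in $\mathcal I$.

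For $z\notin\mathcal I$, let $x_0$ be the nearest point of $\mathcal I$ and put $d=|x_0-z|$. By convexity, $\Re[(x_0-z)\overline{(x-z)}]\ge d^2$ for $x\in\mathcal I$. Therefore
$$|s|\ge d\operatorname{tr}A\int\frac{d\mu(x)}{|x-z|^2}\ge\frac{d\operatorname{tr}A}{(d+|\mathcal I|)^2}.$$
For $z\in\mathbb C^+$ the middle expression equals $d\,\Im s/\eta$. So (B.2) gives $1-\rho^2\ge d^2/(d+|\mathcal I|)^2$.

Since $P\ne0$ off $\mathcal I$, the meromorphic function $Q$ is locally bounded there, and hence analytic. Thus $\Xi$ and $\Lambda$ are analytic off $\mathcal I$ in each variable. Consequently $m_p$ and $v_p$ depend only on the derivatives of the test functions near $\mathcal I$. The contour formulas follow from Cauchy's theorem.

Take $g\in C_c^\infty$ with $0\le g\le1$, equal to $1$ near $\mathcal I$ and supported in the given neighborhood. Then $m_p(g)=v_p(g,g)=0$, so $G_p(g)\to0$ in probability. But $-G_p(g)=\sum_j(1-g(\lambda_j))$ is at least the number of eigenvalues outside the neighborhood. This proves the first assertion. The extension of Theorem 2.5 follows by multiplying the test functions by such a cutoff. ∎

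## F Proof of Theorems 2.6 and 2.7

### F.1 Sufficiency in Theorem 2.6

Let $K$ be the assumed bound. By (B.3) and Jensen's inequality,
$$\Im s(\mathrm i)=\operatorname{tr}A\int\frac{d\mu}{1+x^2}\ge\frac{\operatorname{tr}A}{1+K}.$$
Then (B.2) gives $1-\rho(\mathrm i)^2\ge1/(1+K)$. Also $\|P(\mathrm i)\|_F\le\|A\|_F\le(\|A\|\operatorname{tr}A)^{1/2}$, so $\varepsilon(\mathrm i)\le(1+K)\,r(A)^{-1/2}$. This proves (a) and the "if" part of (b). ∎

### F.2 Necessity in Theorem 2.6

Let $H=\hat S_p$ and $\nu_4>1$. By scaling we may assume $\|A\|_F=\|B\|_F=1$. Suppose that all the statistics are asymptotically normal, but that $r(A)\le K$ along a subsequence.

Along this subsequence, $\operatorname{tr}A\le K$, $\|A\|\ge1/K$, and
$$\mathbb E\operatorname{tr}H^2=(\operatorname{tr}A)^2+1+\kappa_4\sum_iA_{ii}^2\sum_jB_{jj}^2\le C.$$
In particular, $\|H\|$ is tight.

If $0\le f\in C_c^\infty(\mathbb R\setminus\{0\})$, then $0\le\operatorname{tr}f(H)\le C_f\operatorname{tr}H^2$. This statistic is therefore tight, and each of its limit laws is both normal and supported on $[0,\infty)$. Such a law is a point mass. Taking differences of nonnegative functions, we find constants $c_p(f)$ with
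$$\operatorname{tr}f(H)-c_p(f)\to0\ \text{ in probability, for every real }f\in C_c^\infty(\mathbb R\setminus\{0\}).\tag{F.1}$$
After passing to a further subsequence, one of the following two cases holds.

*Case 1: $A_{ii}\ge c>0$ for some $i=i(p)$.* Obtain $H'$ by replacing the $i$-th row $x$ of $X$ with an independent copy $x'$. Put $\zeta=\operatorname{tr}(H-H')$. Then $\mathbb E(\zeta\mid x,x')=A_{ii}(x^\top Bx-x'^\top Bx')$, so
$$\mathbb E\zeta^2\ge2c^2\Big(2+\kappa_4\sum_jB_{jj}^2\Big)\ge2c^2\min(2,\nu_4-1)>0.\tag{F.2}$$

Next, $\operatorname{tr}H=W(R_1(A,B))$. By Lemma C.1, this is approximated in $L^2$, uniformly in $p$, by its versions with truncated entries. Those versions have bounded fourth moments by (D.2) and Lemma D.1. Hence $\zeta^2$ is uniformly integrable.

Let $\phi_\delta(x)=x\psi(x/\delta)$, with $\psi$ as in Section E. Since $H-H'$ has rank at most two, interlacing gives
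$$|\operatorname{tr}\phi_\delta(H)-\operatorname{tr}\phi_\delta(H')|\le2\int|\phi_\delta'|=C\delta .$$
On the event $\|H\|,\|H'\|\le t$ we have $\zeta=\operatorname{tr}\phi_t(H)-\operatorname{tr}\phi_t(H')$. Apply (F.1) to $\phi_t-\phi_\delta$, for both $H$ and $H'$. Letting $\delta\downarrow0$ and $t\to\infty$ shows that $\zeta\to0$ in probability. Uniform integrability now contradicts (F.2).

*Case 2: $\max_iA_{ii}\to0$.* Let $a$ be a leading unit eigenvector of $A$. Then $\max_ia_i^2\le K\max_iA_{ii}\to0$. The vector $y=X^\top a$ has i.i.d. standardized coordinates. By Lyapunov's theorem $y_1\Rightarrow\mathcal N(0,1)$, and $\mathbb Ey_1^4=3+\kappa_4\sum_ia_i^4\to3$.

We can therefore couple $y$, coordinate by coordinate, with a standard Gaussian vector $g$ so that $\|y_1-g_1\|_4\to0$. Lemma C.1 gives
$$a^\top Ha/\|A\|=y^\top By-\operatorname{tr}B=g^\top Bg-\operatorname{tr}B+o_{L^2}(1).$$
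The centered Gaussian quadratic form is infinitely divisible, with variance $2$ and fourth moment at most $60$. Along a subsequence it converges to an infinitely divisible law of variance $2$. A nondegenerate infinitely divisible law has unbounded support (Feller 1971, Section VI.3). Hence $\liminf\mathbb P(\|H\|>t)>0$ for every $t$.

By tightness we can choose $t>0$, and then $t'$, such that
$$\mathbb P(\|H\|\le t)\ge\tfrac12,\qquad \liminf\mathbb P(t+1\le\|H\|\le t')>0.$$
Take $f\ge0$ in $C_c^\infty$, vanishing on $[-t,t]$ and equal to $1$ for $t+1\le|x|\le t'$. Then $\operatorname{tr}f(H)=0$ on the first event and $\operatorname{tr}f(H)\ge1$ on the second. This contradicts (F.1). ∎

### F.3 Proof of Theorem 2.7

Passing to subsequences, we may assume that $c_p\to c$. Take $z=\mathrm i$, and put $\zeta=s/p$ and $\vartheta=\operatorname{tr}Q-\tau_p$. The equations of Lemma 2.2 become
$$\vartheta=c_p+\int\frac{t-\zeta}{1+\zeta t}\,d\sigma_p(t),\qquad \zeta=\int\frac{a}{a\vartheta-\mathrm i}\,dF^A(a).$$
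The integrands are bounded and continuous, locally uniformly in $\zeta\in\mathbb C^+$ and $\vartheta\in\mathbb C^-$. The right sides therefore converge locally uniformly to maps $\Gamma_*:\mathbb C^+\to\mathbb C^-$ and $\Phi_*:\mathbb C^-\to\mathbb C^+$, given by the same formulas with $c$, $\sigma$ and $F_*$.

We record three properties of these maps.

(i) $\Im\Phi_*(\vartheta)\ge\int a(1+a|\vartheta|)^{-2}dF_*$. This is bounded away from zero when $\vartheta$ is bounded.

(ii) $|\vartheta\Phi_*(\vartheta)|\le1$, because $|a\vartheta-\mathrm i|\ge a|\vartheta|$. By dominated convergence, $\vartheta\Phi_*(\vartheta)$ tends to $0$ as $\vartheta\to0$ and to $F_*((0,\infty))>0$ as $\vartheta\to\infty$.

(iii) $y\,\Gamma_*(\mathrm iy)\to0$ as $y\downarrow0$, by dominated convergence. By (B.4), $\liminf_{y\to\infty}y|\Gamma_*(\mathrm iy)|>0$.

Let $h=\Phi_*\circ\Gamma_*$. We use Wolff's lemma: an analytic self-map of $\mathbb C^+$ without a fixed point maps every closed horodisc at some $\zeta_*\in\mathbb R\cup\{\infty\}$ into itself (Shapiro 1993, Chapter 5). We show that $h$ has no such boundary point.

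Suppose that $\zeta_*$ is real. Then $|h(\zeta_*+\mathrm iy)-\zeta_*|\le y$. As $y\downarrow0$, (i) forces $\vartheta=\Gamma_*(\zeta_*+\mathrm iy)\to\infty$, and (ii) then forces $\zeta_*=0$. But now $|\vartheta\Phi_*(\vartheta)|\le y|\Gamma_*(\mathrm iy)|\to0$, contrary to (ii).

Suppose that $\zeta_*=\infty$. Then $\Im h(\mathrm iy)\ge y$. As $y\to\infty$, (ii) forces $\vartheta=\Gamma_*(\mathrm iy)\to0$. Hence $y|\vartheta|\le|\vartheta\Phi_*(\vartheta)|\to0$, contrary to (iii).

Thus $h$ has a fixed point $\zeta_0\in\mathbb C^+$. It is not the identity, since the identity preserves all horodiscs. By Hurwitz's theorem and the uniqueness in Lemma 2.2, we have $s(\mathrm i)/p\to\zeta_0$ and $\vartheta\to\vartheta_0=\Gamma_*(\zeta_0)\in\mathbb C^-$. By (B.2),
$$1-\rho(\mathrm i)^2\to\frac1{\Im\zeta_0}\int\frac{a\,dF_*(a)}{|a\vartheta_0-\mathrm i|^2}>0.$$
Finally, $\|P(\mathrm i)\|_F\le\sqrt p/|\vartheta|$, so $\varepsilon(\mathrm i)=O(p^{-1/2})$. ∎

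## G Proof of Theorem 3.1

For the general model (2.1), expansion at infinity gives $P\otimes Q=-U_1/z-U_2/z^2+O(z^{-3})$, where
$$U_1=A\otimes T,\qquad U_2=(A^{1/2}DA^{1/2})\otimes T+(\operatorname{tr}A)\,A\otimes T^2 .$$
Evaluating the integrals in Corollary 2.8 by residues at infinity, we obtain
$$\begin{aligned}m_p(x^2)&=\|U_1\|_F^2+\kappa_4\sum_\ell(U_1)_{\ell\ell}^2,\\ v_p(x^2,x^2)&=4\|U_1\|_F^4+8\|U_2\|_F^2+4\kappa_4\sum_\ell(U_2)_{\ell\ell}^2.\end{aligned}\tag{G.1}$$

In Theorem 3.1 we have $\tilde S=H$ with $T=B/\sqrt{np}$ and $D=\sqrt{n/p}\,(A-I)$. Here $1\le\lambda\le C$, $\operatorname{tr}D^2=2\lambda d+o(1)$ and $\|A-I\|_F\to0$. So $L$ is bounded, and Theorem 2.6(a) and Corollary 2.8 apply.

Since $\|U_2\|_F=O(p^{-1/2}+\sqrt{p/n})$, formula (G.1) gives
$$m_p(x^2)=\lambda+\kappa_4\lambda'+o(1),\qquad v_p(x^2,x^2)=4\lambda^2+o(1).$$
By (B.3), $p\int x^2dF_p=\operatorname{tr}D^2+p\lambda$. Hence $\mathcal T\Rightarrow\mathcal N(d,1)$. ∎
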